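# THE COMPLEXITY OF MULTISTAGE MIN–MAX QUADRATIC OPTIMIZATION WITH FEW ELLIPSOIDAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex quadratic optimization over two ellipsoids, the Celis–Dennis–Tapia (CDT) problem, can be solved to high accuracy in polynomial time. We determine how far this extends when two opposing players choose the variables in turn. A minimizer is confined to an intersection of $p\ge0$ ellipsoids and a maximizer to an intersection of $q\ge1$ ellipsoids. Each intersection has a known interior point, and the quadratic objective is strictly convex in the minimizer's variables.

For all fixed $p,q$ and every order of moves, we classify the complexity of approximating the value. If the number of moves is unrestricted, the problem is polynomial-time solvable for $p+q=1$, and its gap version is PSPACE-complete for $p+q\ge2$. In particular, finite-horizon minimax linear-quadratic feedback control is PSPACE-hard with one energy bound on the control and one on the disturbance, when the state dimension is part of the input. For each fixed order of moves, either the value can be approximated in polynomial time or the gap version is NP-complete, and we identify the boundary. The polynomial cases include all two-stage problems with fully adjustable recourse in this model.

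**Key words.** quadratically constrained quadratic programming, Celis–Dennis–Tapia problem, adjustable robust optimization, linear-quadratic games, computational complexity

**AMS subject classifications.** 90C20, 90C47, 90C60, 49N70, 68Q17

## 1. Introduction.

This paper concerns the multistage min–max problem

$$V=\inf_{u_1}\ \sup_{w_1}\ \cdots\ \inf_{u_T}\ \sup_{w_T}\ f(u,w), \tag{1.1}$$

$$u\in U:=\{u\mid g_i(u)\le0,\ i=1,\dots,p\},\qquad w\in W:=\{w\mid h_j(w)\le 0,\ j=1,\dots,q\}. \tag{1.2}$$

A *controller* chooses the blocks of $u=(u_1,\dots,u_T)$, and an *adversary* chooses those of $w=(w_1,\dots,w_T)$. Both see all earlier moves. A move is allowed if the player's vector can still be completed to a point of $U$ or $W$, respectively.

All functions are quadratic. The constraints are strictly convex and hold strictly at the origin. The objective is strictly convex in $u$ and arbitrary in $w$. Blocks may be empty, and we record the order of moves by an alternating word in the letters $\mathsf u,\mathsf w$, called the *pattern*. For example, $\mathsf{uwu}$ is two-stage robust optimization.

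For the pattern $\mathsf w$ and $q=2$, (1.1) is the CDT problem [7] over two ellipsoids. Sakaue, Nakatsukasa, Takeda and Iwata [18] solve that problem by eliminating the variables and treating determinantal equations in the two Lagrange multipliers; see also [9]. Building on Barvinok [1], Bienstock [5] proved polynomial-time solvability to high accuracy for any fixed number of quadratic constraints, one of them ellipsoidal. Grigoriev and Pasechnik [13] give related exact algorithms. Thus, for one decision maker, the second constraint destroys strong duality but not tractability.

Models with very few quadratic constraints also arise when decisions are made over time, since an energy bound is a single such constraint however long the horizon is. If only the disturbance is bounded, the problem reduces to a Riccati recursion with one multiplier [2, 11]. Pursuit–evasion games in which both players have limited energy go back at least to Ho, Bryson and Baron [15]. The result of [18] suggests asking whether two multipliers again lead to a polynomial-time algorithm.

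The hardness results known to us do not decide this question. Those for adjustable robust optimization [3], bilevel programming [6] and quadratic min–max problems [4] use a growing number of constraints or polynomials of higher degree. The PSPACE-hardness results of Papadimitriou [16] and of Dyer and Stougie [12] use discrete decisions or decision-dependent probabilities.

We answer the question for all fixed $p$ and $q$. The input is rational, and the dimensions of the blocks are part of it. A class of instances is called *polynomial* if $V$ can be computed within $\epsilon$ in time polynomial in the input length and $\log\epsilon^{-1}$. Completeness refers to the *gap problem*: given rationals $\gamma_1<\gamma_2$, accept if $V\ge\gamma_2$ and reject if $V\le\gamma_1$.

THEOREM 1.1. *Fix $p\ge0$ and $q\ge1$. Consider the instances of (1.1) that satisfy Assumptions 2.1 and 2.2 and have at most $p$ constraints on $u$ and at most $q$ on $w$. Their complexity is as follows.*

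| Constraints | Polynomial patterns | NP-complete fixed patterns | Pattern part of the input |
|---|---|---|---|
| $p=0,\ q=1$ | all | none | polynomial |
| $p\ge1,\ q=1$ | subwords of $\mathsf{uwuw}$ | those containing $\mathsf{wuwu}$ | PSPACE-complete |
| $p\ge0,\ q\ge2$ | subwords of $\mathsf{uwu}$ | those containing $\mathsf{wuw}$ | PSPACE-complete |

*The hardness assertions hold for additive error $1/10$, with $f$ jointly strictly convex and with all numerators and denominators in the data polynomially bounded.*

Each row covers every pattern. The second row has the following consequence in control.

THEOREM 1.2. *Consider a time-invariant system $\xi_{s+1}=A\xi_s+bu_s+cw_s$, $0\le s<T$, with scalar inputs and a given initial state. Let $Q\succ O$. It is PSPACE-hard to compute within $1/10$ the value*

$$\inf\ \sup\Big\{\xi_T^\top Q\xi_T\ \Big|\ \textstyle\sum_s w_s^2\le1\Big\},$$

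*where the infimum is over all causal state-feedback laws that keep $\sum_su_s^2\le1$. Here the state dimension is part of the input, and $T$ and the data may be written in unary.*

The first row of Theorem 1.1 is known in essence [2, 11], and the pattern $\mathsf w$ is covered by [5]. To our knowledge, the hardness results and the resulting classification are new. The algorithm for $\mathsf{uwuw}$ follows [18] in replacing the variables by determinants in a few multipliers. The algorithm for $\mathsf{uwu}$ combines [5] with the familiar device of dualizing the recourse problem [10].

Section 2 states the assumptions and the algorithmic results we use. Section 3 treats one constraint, and Section 4 gives the remaining algorithms. Section 5 proves the hardness results, and Section 6 proves membership in NP and PSPACE. Section 7 discusses open questions.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ about the origin, and $e_j$ for the $j$th unit vector. The vector $|x|$ has entries $|x_i|$. The scalar coordinates of $(u,w)$, in order of play, are $z_1,\dots,z_N$.

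## 2. Setting up the problem.

### 2.1. Assumptions.

The following conditions are in force throughout.

ASSUMPTION 2.1. *The functions $g_i$ and $h_j$ are strictly convex and negative at the origin. There is at least one $h_j$.*

Any known rational interior point can be moved to the origin by a translation. If $p=0$, then $U$ is the whole space.

ASSUMPTION 2.2. *The Hessian of $f$ with respect to $u$ is positive definite.*

The least eigenvalue of a rational positive definite matrix has a computable positive lower bound of polynomial bit size. Hence we can find, in polynomial time, positive rationals $r\le1\le R$, $F$ and $\kappa\ge1$ with the following properties:

- $B_r\subset U$ and $B_r\subset W\subset B_R$.
- $f(0,w)\le F$ and $f(u,w)\ge-F$ for all $u$ and all $w\in W$.
- $f(u,w)>F+1$ whenever $\|u\|>R$ and $w\in W$.
- $f$ is $\kappa$-Lipschitz in each argument on $B_R\times B_R$.

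### 2.2. Strategies.

A *strategy* is a map $\alpha:W\to U$ in which each coordinate depends only on the coordinates of $w$ played before it. Backward induction gives

$$V=\inf_\alpha\ \sup_{w\in W}f(\alpha(w),w). \tag{2.1}$$

This identity does not require convex sets or a quadratic objective. We write $V(U',W')$ for the value with other sets in place of $U,W$.

The strategy $\alpha=0$ shows that $V\le F$. A strategy that guarantees at most $F+1$ takes its values in $B_R$. Therefore

$$V=V(U\cap B_R,W). \tag{2.2}$$

### 2.3. Algorithmic tools.

We use three published results, all in the bit model.

**(T1)** First-order sentences over the reals with a fixed number of variables can be decided in time polynomial in the length of the formula and in the degrees and coefficient sizes of its polynomials [17].

**(T2)** Consider maximizing a quadratic function subject to a fixed number of quadratic inequalities, one of them strictly convex, and suppose the problem is feasible. In time polynomial in the input length and $\log\delta^{-1}$, one can find a point that violates each inequality by at most $\delta$ and whose objective value is at least the maximum minus $\delta$ [5].

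**(T3)** Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, with a minimizer in $B_R$. Given an oracle that evaluates $\varphi$ at rational points to any requested accuracy, one can compute $\min\varphi$ within $\epsilon$ in oracle-polynomial time. This is [14, Theorem 4.3.13] applied to $B_{R+1}$.

## 3. Solving the problem with one constraint.

In this section $p=0$ and $W=\{w\mid h(w)\le0\}$. We need the one-multiplier reduction for a general quadratic objective and in determinantal form, so we give a full proof.

### 3.1. A lemma on convex matrix functions.

The first lemma is a variant of Yuan's lemma [22], with a convex matrix function in place of an affine one.

LEMMA 3.1. *Let $B(\mu)$ be a continuously differentiable symmetric matrix function on an open interval $I$. Suppose that $\xi^\top B(\mu)\xi$ is convex in $\mu$ for every $\xi$, and that $\lambda_{\max}(B(\mu))\ge0$ on $I$. Then some unit vector $\xi$ satisfies $\xi^\top B(\mu)\xi\ge0$ for all $\mu\in I$.*

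*Proof.* By compactness of the unit sphere, it suffices to find $\xi$ for each compact interval $J\subset I$. Let $\mu_*$ minimize the convex function $\lambda_{\max}(B(\mu))$ on $J$.

As $\xi$ ranges over the unit vectors in the top eigenspace of $B(\mu_*)$, the numbers $\xi^\top B'(\mu_*)\xi$ fill an interval. Its endpoints are the one-sided derivatives of $\lambda_{\max}(B(\mu))$ at $\mu_*$, so this interval is the subdifferential. By optimality, one such $\xi$ satisfies $(\mu-\mu_*)\xi^\top B'(\mu_*)\xi\ge0$ on $J$. Convexity now gives $\xi^\top B(\mu)\xi\ge\xi^\top B(\mu_*)\xi\ge0$ on $J$. ∎

### 3.2. The value as a ratio of determinants.

Define a symmetric pencil $M(\mu)$, with rows and columns indexed by $0,\dots,N$, by

$$f(u,w)-\mu h(w)=\begin{bmatrix}1\\ z\end{bmatrix}^\top M(\mu)\begin{bmatrix}1\\ z\end{bmatrix}.$$

Let $\Delta_t(\mu)$ be its principal minor on the indices $t,\dots,N$, and put $\Delta_{N+1}=1$. We call $\mu>0$ *admissible* if, for $t=1,\dots,N$,

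$$\Delta_t(\mu)\Delta_{t+1}(\mu)\ \begin{cases}>0&\text{if } z_t\text{ belongs to }u,\\ <0&\text{if } z_t\text{ belongs to }w.\end{cases} \tag{3.1}$$

LEMMA 3.2. *For $p=0$, $q=1$ and every pattern,*

$$V=\inf\{\Delta_0(\mu)/\Delta_1(\mu)\mid \mu\text{ is admissible}\}. \tag{3.2}$$

*Proof.* For large $\mu$, the $u$-block of $M(\mu)$ is positive definite and the $w$-block is negative definite. Taking a Schur complement shows that $\Delta_t$, for $t\ge1$, then has sign $(-1)^j$, where $j$ counts the $w$-coordinates among $z_t,\dots,z_N$. Thus all large $\mu$ are admissible.

Put $V_N=\inf_{\mu>0}(f-\mu h)$. This equals $f$ if $w\in W$ and $-\infty$ otherwise. Obtain $V_{t-1}$ from $V_t$ by taking the infimum or supremum over $z_t\in\mathbb R$, according to the owner of $z_t$. A forbidden move of the adversary has value $-\infty$, so $V_0=V$.

Let $I_t$ be the set of $\mu>0$ that satisfy (3.1) for all indices greater than $t$. For $\mu\in I_t$, let $S_t(\mu;z_1,\dots,z_t)$ be the quadratic function given by the Schur complement of the block $t+1,\dots,N$ of $M(\mu)$. Its coefficients are smooth in $\mu$, and the coefficient of $z_t^2$ is $a(\mu):=\Delta_t/\Delta_{t+1}$. For $\mu\in I_{t-1}$, the function $S_{t-1}$ is the minimum or maximum of $S_t$ over $z_t$.

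Choose $\beta>0$ such that $f-\beta\|u\|^2$ is convex in $u$. Write $u_{\le t},w_{\le t}$ for the two parts of $(z_1,\dots,z_t)$. We prove the following by downward induction on $t$.

(a) $I_t$ is an open interval containing all large $\mu$.

(b) For fixed $w_{\le t}$, the function $S_t-\beta\|u_{\le t}\|^2$ is jointly convex in $(\mu,u_{\le t})$.

(c) $V_t=\inf_{\mu\in I_t}S_t$.

All three hold for $t=N$. Suppose they hold for $t$.

If $z_t$ belongs to $u$, then $a(\mu)\ge\beta$ by (b), so $I_{t-1}=I_t$. Partial minimization preserves (b). Two infima commute, which gives (c).

If $z_t$ belongs to $w$, then $a(\mu)=\lim_{z_t\to\infty}S_t/z_t^2$ is convex. Hence $I_{t-1}=\{\mu\in I_t\mid a(\mu)<0\}$ satisfies (a). Taking a maximum preserves (b). The inequality $V_{t-1}\le\inf_{I_{t-1}}S_{t-1}$ is immediate.

For the reverse inequality, fix $z_1,\dots,z_{t-1}$ and a real number $\gamma\le\inf_{I_{t-1}}S_{t-1}$. Write

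$$S_t-\gamma=\begin{bmatrix}1\\z_t\end{bmatrix}^\top B(\mu)\begin{bmatrix}1\\z_t\end{bmatrix}.$$

We have $\lambda_{\max}(B(\mu))\ge0$ on $I_t$. Indeed, either the diagonal entry $a(\mu)$ is nonnegative, or $\mu\in I_{t-1}$ and $\max_{z_t}S_t\ge\gamma$. The convexity hypothesis of Lemma 3.1 follows from (b) and the convexity of $a$.

We obtain a unit vector $(\xi_0,\xi_1)$ on which every $B(\mu)$ is nonnegative. Since $a(\mu)<0$ for large $\mu$, we have $\xi_0\ne0$. The move $z_t=\xi_1/\xi_0$ then gives $V_t\ge\gamma$. This proves (c) for $t-1$.

For $t=0$, statement (c) is (3.2). ∎

The minors have degree at most $N+1$ and can be computed by interpolation. By (T1), we can decide whether $\Delta_0\Delta_1\ge\gamma\Delta_1^2$ for all admissible $\mu$. Bisection on $\gamma\in[-F,F]$ proves the first row of Theorem 1.1.

## 4. Solving problems with one recourse decision.

We now let $p$ be any fixed number. The controller has two blocks $u_1,u_2$, of which only $u_2$ depends on the adversary.

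### 4.1. Removing the controller's constraints.

After a positive rational scaling, we have $g_i(u)=\|u-c_i\|_{G_i}^2-1$, where $\|x\|_G^2=x^\top Gx$ and $\|c_i\|_{G_i}<1$. For $e\in\{1,2\}$, define the convex penalty

$$\pi_e(u)=\sum_{i=1}^p\max\{0,\|u-c_i\|_{G_i}^e-1\}.$$

Let $V^\Lambda$ be the value of the problem with objective $f+\Lambda\pi_e$ and no constraints on $u$.

LEMMA 4.1. *Given $0<\epsilon\le1$, one can compute in polynomial time a rational $\Lambda>0$ such that $V-\epsilon\le V^\Lambda\le V$.*

*Proof.* The penalty vanishes on $U$, so $V^\Lambda\le V$. Put $\eta=\epsilon/(2\kappa R)$. Choose a rational $\delta>0$ of polynomial bit size with $\delta\le\eta(1-\|c_i\|_{G_i})$ for all $i$, and set $\Lambda=(2F+1)/\delta$.

Take a strategy $\alpha$ that guarantees $V^\Lambda+\epsilon/2\le F+1$ in the penalized problem. Each of its plays $u$ lies in $B_R$ and satisfies $\pi_e(u)\le\delta$. Therefore

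$$\|(1-\eta)u-c_i\|_{G_i}\le(1-\eta)(1+\delta)+\eta\|c_i\|_{G_i}\le1.$$

Thus $(1-\eta)\alpha$ is a strategy for the original problem. It guarantees $V^\Lambda+\epsilon/2+\kappa\eta R=V^\Lambda+\epsilon$. ∎

Let $\varphi(u_1)$ be the value of the penalized problem after the first move. Suprema over $w$ and partial minimization over $u$ preserve convexity, so $\varphi$ is a finite convex function. It has a minimizer in $B_R$, because $\varphi(0)\le F$ and $\varphi\ge F+1$ outside $B_R$. By (T3), it remains to evaluate $\varphi$ at a rational point.

### 4.2. Evaluation by determinants.

LEMMA 4.2. *Let $p$ be fixed, $q=1$ and $e=2$. For the pattern $\mathsf{uwuw}$, the number $\varphi(u_1)$ can be approximated in polynomial time.*

*Proof.* We have

$$\varphi(u_1)=\sup_{w_1}\ \inf_{u_2}\ \max_{\lambda\in[0,\Lambda]^p}\Big[\max_{w_2}f(u,w)+\sum_i\lambda_ig_i(u)\Big].$$

The bracket is continuous and convex in $u_2$, and affine in $\lambda$. By the minimax theorem [21], the maximum over $\lambda$ can be moved in front of the infimum, and then in front of the supremum.

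For fixed $\lambda$, what remains is a problem with one constraint. Its objective $f+\sum_i\lambda_ig_i$ is strictly convex in $u_2$. Lemma 3.2 gives

$$\varphi(u_1)=\sup_{\lambda\in[0,\Lambda]^p}\ \inf_{\mu\text{ admissible for }\lambda}\ \frac{\Delta_0(\lambda,\mu)}{\Delta_1(\lambda,\mu)}. \tag{4.1}$$

Here the $\Delta_t$ are the minors of the pencil of $f+\sum_i\lambda_ig_i-\mu h$ with $u_1$ fixed. They are polynomials of degree at most $N+1$ in $p+1$ variables, and can be computed by interpolation. The sentence

$$\exists\lambda\in[0,\Lambda]^p\ \ \forall\mu:\quad \mu\text{ admissible for }\lambda\ \Longrightarrow\ \Delta_0\Delta_1\ge\gamma\Delta_1^2$$

is true if $\varphi(u_1)>\gamma$ and false if $\varphi(u_1)<\gamma$. We decide it by (T1) and bisect. The initial interval runs from $-F$ to an upper bound obtained from the move $u_2=0$. ∎

### 4.3. Evaluation by a static quadratic problem.

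LEMMA 4.3. *Let $p,q$ be fixed and $e=1$. For the pattern $\mathsf{uwu}$, the number $\varphi(u_1)$ can be approximated in polynomial time.*

*Proof.* We use the representation

$$\Lambda\pi_1(u)=\max\Big\{\sum_i\big(s_i^\top G_i(u-c_i)-\tau_i\big)\ \Big|\ \|s_i\|_{G_i}\le\tau_i\le\Lambda\Big\}.$$

The minimax theorem allows us to exchange this maximum with the infimum over $u_2$. The function to be minimized is then quadratic, with a constant positive definite Hessian in $u_2$. Its minimum is a computable rational quadratic function of $(w,s,\tau)$. Thus $\varphi(u_1)$ is the maximum of a quadratic function subject to

$$h_j(w)\le0,\qquad \|s_i\|_{G_i}^2-\tau_i^2\le0,\qquad \tau_i(\tau_i-\Lambda)\le0. \tag{4.2}$$

Add a redundant ball constraint on all variables and apply (T2) to these $q+2p+1$ constraints.

The point returned may violate (4.2) by $\delta$. To repair it, multiply $w$ by $1-\delta/\min_j|h_j(0)|$, project each $\tau_i$ onto $[0,\Lambda]$, and shrink $s_i$ if necessary. The last two operations move $\tau_i$ by at most $\sqrt\delta$ and $s_i$ by at most $2\sqrt\delta$ in the $G_i$-norm. The objective therefore changes by at most $C\sqrt\delta$, where $C$ is computable and has polynomial bit size. Hence a $\delta$ of polynomial bit size suffices. ∎

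### 4.4. Summary of the algorithm.

**Algorithm 4.1** Approximating $V$ for $\mathsf{uwuw}$ with $q=1$, or for $\mathsf{uwu}$.

1. Set $e=2$ in the first case and $e=1$ in the second.
2. Compute $\Lambda$ from Lemma 4.1 with accuracy $\epsilon/2$.
3. Compute $\min\varphi$ within $\epsilon/2$ by (T3), evaluating $\varphi$ by Lemma 4.2 or Lemma 4.3.

For fixed $p$ and $q$, every step takes polynomial time. This proves the remaining polynomial entries of Theorem 1.1.

## 5. Encoding games against nature.

The reduction has three ingredients. Bets placed by the controller turn some moves of the adversary into fair coin tosses, as in game-theoretic probability [19]. A maximum of affine functions makes it unprofitable for the adversary to stray from the values $\pm1$. Finally, two quadratic constraints suffice to evaluate that maximum.

### 5.1. The source problem.

A stochastic satisfiability instance [16] is a 3-CNF formula whose variables are set in order. Each variable is either *chosen*, with knowledge of the earlier values, or *random* and set by a fair coin. It is PSPACE-hard to distinguish the instances that can be satisfied with probability $1$ from those that can be satisfied with probability at most $1/2$. This follows from Shamir's public-coin protocol with perfect completeness [20]; see also [8]. Without random variables, the distinction is 3SAT.

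We encode truth values by signs. For each clause, append two chosen variables at the end of the order. Let $l_1,l_2,l_3$ be the $0/1$ values of the literals of the clause, and $s_1,s_2$ those of the new variables. All five are affine functions of the signs. Put

$$P=\sum_{\text{clauses}}(l_1+l_2+l_3-1-s_1-s_2)^2.$$

This is a convex quadratic function on $\mathbb R^n$, where $n$ counts all variables. On sign vectors, its minimum over the appended variables is the number of violated clauses.

Set $\nu_n=-P$ on $\{\pm1\}^n$. Define $\nu_{i-1}(\sigma_1,\dots,\sigma_{i-1})$ as the maximum of $\nu_i$ over $\sigma_i=\pm1$ if variable $i$ is chosen, and as the average if it is random. With $\nu=\nu_0$, the two cases to be distinguished become

$$\nu=0\qquad\text{and}\qquad\nu\le-1/2. \tag{5.1}$$

There are $m\le n/2$ clauses. At sign vectors we have $0\le P\le9m$ and $\|\nabla P\|\le15m$. We use the constants

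$$k=2n,\qquad \Gamma=10n^2,\qquad K=100\Gamma^2,\qquad L=4\cdot10^4n^5K^2,\qquad\theta=1/L,$$

and the matrix $D=\operatorname{diag}(1,2,\dots,k)$.

### 5.2. Enforcing signs and coin tosses.

For $x,b\in\mathbb R^n$, let $\ell(x,b)\in\mathbb R^k$ have the entries

$$3n^2+\sum_{j=1}^nb_j+n(\pm x_i-b_i)\qquad(i=1,\dots,n).$$

Let $d=d(x)$ be the distance from $x$ to $\{\pm1\}^n$. Then $d^2=\|x\|^2-2\|x\|_1+n$ and $\|x\|_\infty\le1+d$.

LEMMA 5.1. *If $x\in\{\pm1\}^n$, then for every $b$ some entry of $\ell(x,b)$ is at least $3n^2+n$. For arbitrary $x$, the number $\omega=\|\ell(x,|x|)\|_\infty$ satisfies*

$$2\omega-\|x\|^2-n-6n^2\le-d^2/2,\qquad \omega\le5n^2(1+d). \tag{5.2}$$

*Proof.* For each $i$, take the entry whose sign agrees with that of $x_i$. The average of these $n$ entries is $3n^2+\|x\|_1$, which proves the first assertion.

For $b=|x|$, the entries are $3n^2+\|x\|_1$ and $3n^2+\|x\|_1-2n|x_i|$. Hence

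$$\omega\le\max\{3n^2+\|x\|_1,\ 2n\|x\|_\infty-3n^2\}.$$

This implies the second inequality in (5.2). For the first, substitute each term of the maximum for $\omega$. The first term gives exactly $-d^2$. The second gives at most $4n(1+d)-12n^2-d^2$, which is at most $-d^2/2$ because $4nd\le d^2/2+8n^2$. ∎

LEMMA 5.2. *If $y\in\mathbb R^k$, $\|y\|\le1$ and $\tau\in\mathbb R$, then $\|y\|_1\le1+2\sqrt k\,\|(D-\tau I)y\|$.*

*Proof.* All indices $j$, with at most one exception, satisfy $|j-\tau|\ge1/2$. The exceptional coordinate contributes at most $1$. Apply the Cauchy–Schwarz inequality to the others. ∎

Consider the following order of play. For $i=1,\dots,n$, the adversary chooses $x_i\in\mathbb R$. If variable $i$ is random, the controller chooses a bet $a_i\in\mathbb R$ just before that move; otherwise $a_i$ is the constant $0$. The controller then chooses $b\in\mathbb R^n$, and the adversary chooses $y\in\mathbb R^k$. Define

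$$\Phi=-P(x)+a^\top x+K\big(2\ell(x,b)^\top y-\|x\|^2-n-6n^2\big). \tag{5.3}$$

This function is quadratic, and it is affine in $(a,b)$ for fixed $(x,y)$.

LEMMA 5.3. (i) *The adversary can play $x\in\{\pm1\}^n$ and, after seeing $b$, select an index $j$ such that*

$$\Phi\ge\nu-8Kn^2(1-s)\qquad\text{for }y=se_j,\ 0\le s\le1.$$

(ii) *The controller can play with $\|a\|\le\Gamma$ and $b=|x|$ so that, for all $x$, all $\|y\|\le1$ and all $\tau\in\mathbb R$,*

$$\Phi-L\|(D-\tau I)y\|^2\le\nu+1/50.$$

*Proof.* (i) At step $i$, the adversary takes the sign $x_i$ that maximizes $\nu_i+a_ix_i$. This maximum is at least $\nu_{i-1}$; for a random variable, the reason is that the two candidates have average $\nu_{i-1}$. Summing over $i$ gives $-P(x)+a^\top x\ge\nu$.

By Lemma 5.1, there is a $j$ with $\ell_j\ge3n^2+n$. Then $\Phi\ge\nu-2K(3n^2+n)(1-s)$, which implies the claim.

(ii) Let $\sigma_i$ be the sign of $x_i$, with $\sigma_i=1$ if $x_i=0$. Before a random variable, the controller bets

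$$a_i=\tfrac12\big(\nu_i(\sigma_1,\dots,\sigma_{i-1},-1)-\nu_i(\sigma_1,\dots,\sigma_{i-1},1)\big).$$

Then $\nu_i+a_i\sigma_i=\nu_{i-1}$ for either sign. For a chosen variable, $\nu_i\le\nu_{i-1}$. Hence $-P(\sigma)+a^\top\sigma\le\nu$.

We have $|a_i|\le9m/2$, so $\|a\|+\|\nabla P(\sigma)\|\le\Gamma$. Since $P$ is convex and $\|x-\sigma\|=d$,

$$-P(x)+a^\top x\le\nu+\Gamma d. \tag{5.4}$$

Put $E=\|(D-\tau I)y\|$. By Lemma 5.2 and the bound $\omega^2\le50n^4(1+d^2)$ from (5.2),

$$2K\ell^\top y-LE^2\le2K\omega+4K\omega\sqrt k\,E-LE^2\le2K\omega+\frac{4kK^2\omega^2}{L}\le2K\omega+\frac{1+d^2}{100}.$$

Combining this with (5.2) and (5.4), we obtain

$$\Phi-LE^2\le\nu+\Gamma d-\frac K2d^2+\frac{1+d^2}{100}\le\nu+\frac1{100}+\Gamma d-25\Gamma^2d^2\le\nu+\frac1{50}.\qquad∎$$

The expression $\|(D-\tau I)y\|^2$ is quartic in $(y,\tau)$. We next give two ways of imposing this penalty with a quadratic objective and two ellipsoids.

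### 5.3. One ellipsoid for each player.

Give the controller a final move $v\in\mathbb R^k$, so that $u=(a,b,v)$ and $w=(x,y)$. Set

$$\begin{aligned}
f&=\Phi+2kL\,(y-v)^\top Dy+\theta^4\|u\|^2,\\
g_1&=\theta^4(\|a\|^2+\|b\|^2)+\|v\|^2-1,\\
h_1&=\theta^2\|x\|^2+\|y\|^2-1.
\end{aligned} \tag{5.5}$$

LEMMA 5.4. *In (5.5), the controller can guarantee $f\le\nu+1/20$. The adversary can guarantee $f\ge\nu-1/20$ while always ending with $h_1(w)=0$.*

*Proof.* The controller follows Lemma 5.3(ii). On $W$ we have $\|y\|\le1$ and $\|b\|=\|x\|\le1/\theta$. Also $\|a\|\le\Gamma\le1/\theta$. Thus $\theta^4(\|a\|^2+\|b\|^2)\le2\theta^2$.

Put $\tau=\|Dy\|\le k$. The move $v=(1-2\theta^2)Dy/\tau$, with $v=0$ if $y=0$, is feasible. Since $y^\top Dy\le\tau$,

$$\|(D-\tau I)y\|^2\le2\tau(\tau-y^\top Dy)\le2k(\tau-y^\top Dy).$$

Moreover, $(y-v)^\top Dy=y^\top Dy-\tau+2\theta^2\tau$. It follows that

$$f\le\Phi-L\|(D-\tau I)y\|^2+4k^2L\theta^2+3\theta^2\le\nu+1/20.$$

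The adversary follows Lemma 5.3(i) with $s=\sqrt{1-n\theta^2}$. Then $h_1=0$ and $1-s\le n\theta^2$. Every feasible $v$ has $\|v\|\le1$, so $(y-v)^\top Dy\ge js^2-js\ge-k(1-s)$. Therefore

$$f\ge\nu-(8Kn^2+2k^2L)\,n\theta^2\ge\nu-1/20.\qquad∎$$

### 5.4. Two ellipsoids for the adversary.

Now let $u=(a,b)$ be unconstrained. The adversary chooses a scalar $\tau$ together with $y$, so that $w=(x,y,\tau)$. Set

$$\begin{aligned}
f&=\Phi-L\Psi+\theta^4\|u\|^2,\qquad \Psi=\|Dy\|^2-\tau^2+2(k+1)^2(1-\|y\|^2),\\
h_1&=y^\top Dy-\tau+\theta^2(\|x\|^2+\tau^2),\\
h_2&=y^\top((k+1)I-D)y-(k+1-\tau)+\theta^2(\|x\|^2+\tau^2)/k.
\end{aligned} \tag{5.6}$$

Both constraints are strictly convex and are negative at $(0,0,1)$. Hence Assumption 2.1 holds after translating $\tau$.

LEMMA 5.5. *The conclusions of Lemma 5.4 also hold for (5.6).*

*Proof.* On $W$, the two constraints and their sum imply

$$0\le\tau\le k+1,\qquad\|y\|\le1,\qquad\theta^2\|x\|^2\le k+1,\qquad y^\top Dy\ge\tau-(k+1)(1-\|y\|^2).$$

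Consequently,

$$\|(D-\tau I)y\|^2=\|Dy\|^2-2\tau y^\top Dy+\tau^2\|y\|^2\le\Psi.$$

The strategy of Lemma 5.3(ii) therefore guarantees $f\le\nu+1/50+(k+2)\theta^2\le\nu+1/20$.

The adversary follows Lemma 5.3(i), with $\tau=j$ and $1-s^2=\theta^2(n+j^2)/j$. Then $h_1=0$ and

$$h_2=\theta^2(n+j^2)\Big(\frac1k-\frac{k+1-j}{j}\Big)\le0.$$

We have $1-s\le1-s^2\le3n\theta^2$ and $\Psi\le2(k+1)^2(1-s^2)$. Hence

$$f\ge\nu-\big(8Kn^2+2(k+1)^2L\big)\,3n\theta^2\ge\nu-1/20.\qquad∎$$

### 5.5. Making the objective convex.

In either construction, replace $f$ by $f+\rho h_1$ with $\rho>0$. This does not increase the objective on $W$. It leaves the objective unchanged on the adversary's plays in Lemmas 5.4 and 5.5. Both guarantees therefore persist, and $|V-\nu|\le1/20$.

The quadratic part of the original $f$ has the form $\theta^4\|u\|^2+2u^\top Bw+w^\top Cw$. The quadratic part of $h_1$ is at least $\theta^2\|w\|^2$. Choose a polynomially bounded integer $\rho$ with

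$$\rho\theta^2\ge1+\|C\|+2\theta^{-4}\|B\|^2.$$

The quadratic part of the new objective is then at least $\frac12\theta^4\|u\|^2+\|w\|^2$, so the objective is jointly strictly convex. All numerators and denominators in the data are bounded by a polynomial in $n$.

By (5.1), computing $V$ within $1/10$ decides the source problem. This proves PSPACE-hardness for $(p,q)=(1,1)$ and $(0,2)$. If there are no random variables, there are no bets, and the patterns of (5.5) and (5.6) are $\mathsf{wuwu}$ and $\mathsf{wuw}$. This proves NP-hardness for these patterns. Longer patterns and larger $p,q$ include these instances, so all hardness assertions of Theorem 1.1 follow.

*Proof of Theorem 1.2.* In (5.5), insert dummy coordinates so that scalar moves alternate, beginning with the controller. Add the square of each dummy coordinate to its owner's constraint, and include the controller's dummy coordinates in the term $\theta^4\|u\|^2$. The proof of Lemma 5.4 is unchanged if the player whose guarantee is being proved sets them to zero.

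Convexify as above, and rescale the coordinates so that $U$ and $W$ are unit balls. After a polynomially bounded constant is added, the objective is a positive definite quadratic form in $(1,u,w)$.

Let the system consist of a constant state equal to $1$ and two shift registers that store the inputs. Its terminal state is $(1,u,w)$. Its current state records all past inputs, so the feedback laws are exactly the strategies in (2.1). ∎

## 6. Bounding the complexity from above.

### 6.1. Discretizing the moves.

By (2.2), we may replace $U$ by $U_0=U\cap B_R$. For a rational $0<\eta<1$, let $U_\eta$ and $W_\eta$ consist of the points of $U_0$ and $W$ whose coordinates are multiples of $\eta r/N$.

LEMMA 6.1. *Both $V(U_0,W_\eta)$ and $V(U_\eta,W_\eta)$ are within $4\kappa R\eta$ of $V$.*

*Proof.* Multiply a point by $1-\eta$ and round each coordinate to the grid. Since $U_0$ and $W$ are convex and contain $B_r$, this maps them into $U_\eta$ and $W_\eta$. It moves each point by at most $2\eta R$. The inclusions provide maps in the opposite direction.

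All these maps act coordinatewise. A strategy for one of the problems can therefore be composed with them, on its input and on its output, to give a strategy for another. The guarantee changes by at most $4\kappa R\eta$. ∎

Choose $\eta$ so that this error is at most $(\gamma_2-\gamma_1)/4$. In the problem on $U_\eta\times W_\eta$, there are $N$ scalar moves, each of polynomial bit size. Depth-first search evaluates it in polynomial space, with the legality of each move checked by enumerating completions. Thus the gap problem is in PSPACE.

### 6.2. Short certificates for a fixed pattern.

LEMMA 6.2. *If the controller has $c$ blocks, there is a set $S\subset W_\eta$ with $|S|\le(N+1)^c$ and $V(U_0,S)=V(U_0,W_\eta)$.*

*Proof.* Consider a history of play and a nonempty set $S\subset W_\eta$ of vectors consistent with it. Let $V_S$ be the continuation value when the adversary is restricted to $S$. It is nondecreasing in $S$. It is also convex in the controller's past moves, since it is obtained by partially minimizing a convex function over a convex set.

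We show by backward induction that the unrestricted continuation value is the maximum of $V_S$ over $|S|\le(N+1)^{c'}$, where $c'$ is the number of controller blocks remaining. This is clear at the end of play, and a move of the adversary preserves it.

Consider a block of the controller, and let $\gamma$ be the continuation value before it. For each $S$ allowed by the induction hypothesis, the legal moves after which $V_S<\gamma$ form a convex set. These finitely many sets have empty intersection. By Helly's theorem, at most $N+1$ of them already have empty intersection. The union of the corresponding sets $S$ has continuation value at least $\gamma$, and hence exactly $\gamma$. ∎

For fixed $c$, the set $S$ has polynomial size. The number $V(U_0,S)$ is the value of the convex program

$$\text{minimize}\quad\max_{w\in S}f(u^w,w)\qquad\text{subject to}\quad u^w\in U_0\quad(w\in S),$$

with the linear equations requiring $u^w$ and $u^{w'}$ to agree until $w$ and $w'$ first differ. After these equations are eliminated, the feasible set is bounded and contains $B_r$. The ellipsoid method [14] therefore computes the value within $(\gamma_2-\gamma_1)/4$ in polynomial time.

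A verifier checks that $S\subset W$ and accepts if the computed value is at least $(\gamma_1+\gamma_2)/2$. If $V\ge\gamma_2$, Lemmas 6.1 and 6.2 provide a set that is accepted. If $V\le\gamma_1$, no set is accepted, because $V(U_0,S)\le V$. Thus the gap problem is in NP for every fixed pattern. This completes the proof of Theorem 1.1.

## 7. Conclusion and discussion.

We have classified the complexity of approximating (1.1) under Assumptions 2.1 and 2.2, for every fixed number of ellipsoids and every order of moves. One constraint can be handled by one multiplier over any horizon. With one constraint for each player, two multipliers handle a single recourse decision through the determinantal formula (4.1). A second recourse decision makes the problem NP-hard, and an unrestricted horizon makes it PSPACE-hard, even for a strictly convex objective over two balls.

Several questions remain. Our reductions exclude a fully polynomial approximation scheme for the problem in Theorem 1.2 unless P = PSPACE, but they do not exclude a polynomial-time algorithm for each fixed relative error. They also use a growing state dimension, and so leave open the complexity of high-accuracy solution in fixed dimension.

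Finally, Algorithm 4.1 relies on general decision procedures and on the ellipsoid method, and we make no claim about its practical speed. For $p=1$, formula (4.1) involves only the minors of a two-parameter pencil. It would be useful to evaluate it by eigenvalue computations of the kind developed in [18].

## REFERENCES

[1] A. I. Barvinok, *Feasibility testing for systems of real quadratic equations*, Discrete Comput. Geom., 10 (1993), pp. 1–13.

[2] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed., Birkhäuser, Boston, 1995.

[3] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski, *Adjustable robust solutions of uncertain linear programs*, Math. Program., 99 (2004), pp. 351–376.

[4] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender, *The complexity of min-max optimization for quadratic polynomials*, arXiv:2606.17000, 2026.

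[5] D. Bienstock, *A note on polynomial solvability of the CDT problem*, SIAM J. Optim., 26 (2016), pp. 488–498.

[6] J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter, *Geometric and computational hardness of bilevel programming*, arXiv:2407.12372, 2024.

[7] M. R. Celis, J. E. Dennis, and R. A. Tapia, *A trust region strategy for nonlinear equality constrained optimization*, in Numerical Optimization, SIAM, Philadelphia, 1985, pp. 71–82.

[8] A. Condon, J. Feigenbaum, C. Lund, and P. Shor, *Random debaters and the hardness of approximating stochastic functions*, SIAM J. Comput., 26 (1997), pp. 369–400.

[9] L. Consolini and M. Locatelli, *On the complexity of quadratic programming with two quadratic constraints*, Math. Program., 164 (2017), pp. 91–128.

[10] F. J. C. T. de Ruiter, J. Zhen, and D. den Hertog, *Dual approach for two-stage robust nonlinear optimization*, Oper. Res., 71 (2023), pp. 1794–1799.

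[11] G. Didinsky and T. Başar, *Design of minimax controllers for linear systems with non-zero initial states under specified information structures*, Internat. J. Robust Nonlinear Control, 2 (1992), pp. 1–30.

[12] M. Dyer and L. Stougie, *Computational complexity of stochastic programming problems*, Math. Program., 106 (2006), pp. 423–432.

[13] D. Grigoriev and D. V. Pasechnik, *Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets*, Comput. Complexity, 14 (2005), pp. 20–52.

[14] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[15] Y. C. Ho, A. E. Bryson, and S. Baron, *Differential games and optimal pursuit-evasion strategies*, IEEE Trans. Automat. Control, 10 (1965), pp. 385–389.

[16] C. H. Papadimitriou, *Games against nature*, J. Comput. System Sci., 31 (1985), pp. 288–301.

[17] J. Renegar, *On the computational complexity and geometry of the first-order theory of the reals, Parts I–III*, J. Symbolic Comput., 13 (1992), pp. 255–352.

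[18] S. Sakaue, Y. Nakatsukasa, A. Takeda, and S. Iwata, *A polynomial-time algorithm for nonconvex quadratic optimization with two quadratic constraints*, METR 2015-03, University of Tokyo, 2015. Journal version: *Solving generalized CDT problems via two-parameter eigenvalues*, SIAM J. Optim., 26 (2016), pp. 1669–1694.

[19] G. Shafer and V. Vovk, *Probability and Finance: It's Only a Game!*, Wiley, New York, 2001.

[20] A. Shamir, *IP = PSPACE*, J. ACM, 39 (1992), pp. 869–877.

[21] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), pp. 171–176.

[22] Y. Yuan, *On a subproblem of trust region algorithms for constrained optimization*, Math. Program., 47 (1990), pp. 53–63.
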